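# Take the Product! Grouped Fixed Effects Models with Logarithmically Many Periods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The slope of a linear grouped fixed effects model with $G$ groups is shown to be identified from a fixed number $T$ of periods if $T>2\log_2G$, and not to be identified if $T\le 2\lfloor\log_2G\rfloor$. Regressors are continuous and strictly exogenous, and errors are martingale differences. Group separation, group sizes and the dependence of memberships on regressors are unrestricted. An estimator that neither classifies units nor uses $G$ is uniformly consistent whenever $T>2\log_2G$, and is root-$N$ asymptotically normal for almost all values of the group effects. The minimax rate is $N^{-1/2}$ if and only if $T\ge 2G-1$. It is $N^{-1/(4\lfloor\beta\rfloor+2)}$ when $G=\lfloor T^\beta\rfloor$, with $\beta$ not an integer and $T$ large enough. A finite-sample test of the grouping assumption follows.

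**Keywords:** short panels, grouped fixed effects, identification, minimax rates, Padé approximants

**JEL Codes:** C14, C23, C38.

## 1 Introduction

Consider $N$ units followed over $T$ periods, with outcomes generated by

$$y_{it}=x_{it}'\theta^0+\alpha^0_{g_i^0t}+v_{it},\qquad i=1,\dots,N,\ t=1,\dots,T.\tag{1.1}$$

The slope $\theta^0\in\mathbb R^p$ is the parameter of interest. The memberships $g_i^0\in\{1,\dots,G^0\}$, the time profiles $\alpha_g^0\in\mathbb R^T$ and their number $G^0$ are unknown, and memberships may depend on the regressors in any way. Bonhomme and Manresa (2015) estimate the model by least squares clustering, and Chetverikov and Manresa (2022) by spectral methods. Mugnier (2022) shows that pairwise differencing recovers all parameters in polynomial time without a bound on $G^0$, given a preliminary estimator of $\theta^0$.

These guarantees let $T$ diverge, and their inference results rest on classifying well-separated groups correctly. With $T$ fixed, least squares converges to a pseudo-true value (Bonhomme and Manresa, 2015, Supplement; Nishi and Okui, 2026). Yet the leading application has $T=7$. How many periods does the model itself require?

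Two literatures offer partial answers. First, (1.1) is a factor model with $G^0-1$ factors and time effects, so short-panel methods for interactive effects apply (Ahn et al., 2013). The consistency condition of Higgins (2021), which allows factors of any strength, then requires $T\ge2G^0-1$.

Second, if errors are independent over time, (1.1) is a mixture of product distributions. Three periods can suffice when the component distributions are linearly independent in each period (Allman et al., 2009; see also Kasahara and Shimotsu, 2009). That condition can fail as soon as groups share their effects in some periods, and it always fails for binary outcomes with $G^0>2$. For binary mixtures, $2\lceil\log_2G^0\rceil+1$ periods identify *generic* parameters (Allman et al., 2009). Identifying *every* separated mixture takes $2G^0-1$ periods (Tahmasebi et al., 2018; Gordon et al., 2023). Chen and Moitra (2019) show that moments of logarithmic order determine the distribution when all means lie in $\{0,1/2,1\}$, and that this fails for general means. To our knowledge, no existing result identifies $\theta^0$ at all configurations of groups with a number of periods sublinear in $G^0$.

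This paper shows that about $2\log_2G^0$ periods are necessary and sufficient. For even $T$, the slope is identified in the model with at most $G$ groups if and only if

$$G<2^{T/2}.\tag{1.2}$$

Ten periods thus accommodate 31 groups, where the factor approach accommodates 5. Twenty periods accommodate 1,023 groups instead of 10. The groups may be arbitrarily close or small, and the mixture itself need not be identified.

We also determine the statistical cost of many groups. The minimax rate is $N^{-1/2}$ exactly up to the factor bound. It then drops to $N^{-1/6},N^{-1/10},\dots$ as $\log G/\log T$ passes $1,2,\dots$. One estimator attains these rates without knowing $G$. It also yields a test of the grouping assumption, a question left open by Mugnier (2022).

The method multiplies residuals across periods. At the true slope, the conditional mean of the $2^T$ residual products stays in a space of dimension at most $G$ as the regressors vary. A wrong slope adds a term that would, on its own, move this mean through $2^T$ dimensions. Membership probabilities can offset part of the movement, because they also vary with the regressors. The key step is an uncertainty principle (Lemma A.1), which limits the offset to a factor $G$. A wrong slope can therefore fit only if $2^T/G\le G$.

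Several ingredients are borrowed. Products of residuals extend the quadratic moments of Ahn and Schmidt (1995) and are standard for mixtures. Kasahara and Shimotsu (2014) count components by a rank. Our criterion has the eigenvalue form used by Higgins (2021), with instruments in the spirit of Bierens (1982). Lemma A.1 resembles the inequality of Donoho and Stark (1989), and its proof adapts the dimension count behind closure properties of holonomic functions (Zeilberger, 1990). The lower bounds match moments, as in Heinrich and Kahn (2018), here by means of Padé approximants.

Section 2 treats identification, Section 3 estimation and Section 4 testing. Section 5 concludes. Proofs are in the Appendix.

**Notation** Let $[T]=\{1,\dots,T\}$ and $B(T,k)=\sum_{l=0}^k\binom Tl$. For $z\in\mathbb R^T$ and $S\subseteq[T]$, let $z^S=\prod_{t\in S}z_t$, and let $1_S\in\{0,1\}^T$ be the indicator vector of $S$. The vectors $y_i,v_i$ and the $T\times p$ matrix $X_i$ stack the periods of unit $i$. Norms and inner products are Euclidean or Frobenius. We write $a_N\lesssim b_N$ if $a_N=O(b_N)$, and $a_N\asymp b_N$ if also $b_N\lesssim a_N$.

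## 2 Identification

### 2.1 Model

Fix a compact set $\Theta\subset\mathbb R^p$ with nonempty interior and constants $\bar a\ge1$, $\bar v\ge5^T$, $\underline c\in(0,1]$. Fix also a probability measure $\mu$ on $T\times p$ matrices whose rows have norm at most one.

**Assumption 1** *Equation (1.1) holds with $\theta^0\in\Theta$ and nonrandom $|\alpha_{gt}^0|\le\bar a$. Moreover:*

*(a) The vectors $(X_i,g_i^0,v_i)$ are independent across $i$, and $\|x_{it}\|\le1$.*

*(b) $\mathbb E[v_i^S\mid X_i,g_i^0]=0$ for every nonempty $S\subseteq[T]$, and $\mathbb E\prod_t(1+v_{it}^2)\le\bar v$.*

*(c) $N^{-1}\sum_i\Pr(X_i\in\cdot\,)\ge\underline c\,\mu(\cdot)$.*

The first part of (b) holds if $\mathbb E[v_{it}\mid X_i,g_i^0,v_{i1},\dots,v_{i,t-1}]=0$, so heteroskedasticity is unrestricted. Memberships may be random or fixed. Let $\mathcal P_G$ be the set of data generating processes that satisfy Assumption 1 with $G^0\le G$.

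**Assumption 2** *For every $b\in\mathbb R^p\setminus\{0\}$ and every nonzero polynomial $f$ on $\mathbb R^T$, $\mu\{X:f(Xb)\ne0\}>0$.*

This holds if each $Xb$ has an absolutely continuous component. Discrete regressors are discussed in Section 2.3. Throughout, $C$ denotes positive constants depending only on $(T,p,G,\Theta,\bar a,\bar v,\underline c,\mu)$.

### 2.2 Product Moments

Let $m(z)=(z^S)_{S\subseteq[T]}\in\mathbb R^{2^T}$. As instruments, take all monomials in the entries of $X$, weighted as $h(X)=(X^a/\sqrt{a!})_{a\in\mathbb N^{Tp}}$. Then $h(X)'h(\tilde X)=\exp\operatorname{tr}(X'\tilde X)$. Define

$$\widehat M(\theta)=\frac1N\sum_{i=1}^Nm(y_i-X_i\theta)h(X_i)',\qquad M(\theta)=\mathbb E\widehat M(\theta).$$

Let $\widehat Q_G(\theta)$ and $Q_G(\theta)$ be the distances from these matrices to the set of matrices of rank at most $G$. Assumption 1(b) gives

$$\mathbb E[m(y_i-X_i\theta^0)\mid X_i,g_i^0]=m(\alpha^0_{g_i^0}),$$

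so $Q_G(\theta^0)=0$ on $\mathcal P_G$.

Call an integer $k\in[T]$ *admissible* for $(T,G)$ if at least one of the following holds:

$$G^2<B(T,k),\tag{2.1}$$

$$k=2j+1\quad\text{and}\quad2(G-1)B(T,j)<\binom Tk.\tag{2.2}$$

### 2.3 The Number of Periods

All our positive results derive from the next inequality.

**Proposition 2.1** *Let Assumption 2 hold and let $k$ be admissible for $(T,G)$. Then, for every process in $\mathcal P_G$ and every $\theta\in\Theta$,*

$$\|\theta-\theta^0\|^k\le C\,Q_G(\theta).$$

*Under (2.2), Assumption 2 is needed only for multilinear $f$.*

We say that the slope is *identified in* $\mathcal P_G$ if any two i.i.d. processes in $\mathcal P_G$ with the same law of $(y_i,X_i)$ have the same slope.

**Theorem 2.2 (Identification)** *Let Assumption 2 hold.*

*(a) If $T>2\log_2G$, the slope is identified in $\mathcal P_G$.*

*(b) If $T\le2\lfloor\log_2G\rfloor$, it is not, even when the errors are bounded and independent over time given $(X_i,g_i^0)$.*

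The theorem gives the required number of periods to within one for every $G$, and exactly when $G$ is a power of two. For even $T$ it gives (1.2). With $T=7$, eleven groups are allowed.

Three extensions need no further argument.

1. *Individual effects.* The proof of Proposition 2.1 uses only that the effects are bounded and that their images under $m$ span at most $G$ dimensions. For scalar $\lambda$, the vector $m(\alpha_g^0+\lambda1_{[T]})$ is a polynomial of degree $T$ in $\lambda$. Bounded individual effects $\lambda_i$ can therefore be added to (1.1), and to the conditioning set in Assumption 1(b), at the cost of replacing $G$ by $G(T+1)$.
2. *Binary regressors.* The multilinear version of Assumption 2 holds when all binary regressor histories have positive probability. Condition (2.2) with $j=\lfloor T/7\rfloor$ and Stirling's formula then give identification for $G\le2^{0.27T}$ and large $T$.
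3. *Serial dependence.* If the errors are conditionally centered and $q$-dependent, the results apply to every $(q+1)$th period.

## 3 Estimation

### 3.1 Product Moment Estimation

The product moment estimator $\widehat\theta$ is computed as follows.

1. For $G=1,2,\dots$, let $\widehat\theta_G$ minimize $\widehat Q_G$ over $\Theta$. Here $\widehat Q_G(\theta)^2$ is the sum of all but the $G$ largest eigenvalues of the $2^T\times2^T$ matrix
$$\frac1{N^2}\sum_{i=1}^N\sum_{j=1}^Ne^{\operatorname{tr}(X_i'X_j)}\,m(y_i-X_i\theta)\,m(y_j-X_j\theta)'.$$
2. Given a threshold $c_N>0$, set $\widehat G=\min\{G:\widehat Q_G(\widehat\theta_G)\le c_N\}$ and $\widehat\theta=\widehat\theta_{\widehat G}$.

No preliminary estimator or search over partitions is involved.

### 3.2 Asymptotic Properties

In all statements, $T$ is fixed and $N$ tends to infinity.

**Proposition 3.1 (Uniform Consistency)** *Let Assumption 2 hold and let $k$ be admissible for $(T,G)$. For every $N$ and every process in $\mathcal P_G$,*

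$$\mathbb E\|\widehat\theta_G-\theta^0\|\le CN^{-1/(2k)},\qquad\Pr\left(\widehat G\le G,\ \|\widehat\theta-\theta^0\|\le Cc_N^{1/k}\right)\ge1-\frac C{Nc_N^2}.$$

*The same bounds hold if Step 1 searches only over an $N^{-1/2}$-net of $\Theta$.*

An admissible order exists whenever $T>2\log_2G$, namely $k=T$. With $c_N$ a large multiple of $N^{-1/2}$, the estimator attains the rate $N^{-1/(2k)}$ at any prescribed confidence level without using $G$. The version computed on a net runs in time polynomial in $N$ for fixed $(T,p)$.

Let $R_N(T,G)=\inf_{\tilde\theta}\sup_{\mathcal P_G}\mathbb E\|\tilde\theta-\theta^0\|$, where the infimum is over all estimators, including those that use $G$.

**Theorem 3.2 (Minimax Rates)** *Let Assumption 2 hold. Then $R_N(T,G)\lesssim N^{-1/(2k)}$ for every admissible $k$. For every integer $j\ge0$,*

$$R_N(T,G)\gtrsim\begin{cases}N^{-1/(4j+2)}&\text{if }G\ge B(T,j),\\ N^{-1/(2j+2)}&\text{if }G\ge B(\lceil T/2\rceil,j).\end{cases}\tag{3.1}$$

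*In particular:*

*(a) $R_N(T,G)\asymp N^{-1/2}$ if and only if $T\ge2G-1$.*

*(b) $R_N(T,G)\asymp N^{-1/4}$ if $T\le2G-2$ and $G^2\le T(T+1)/2$.*

*(c) $R_N(T,G)\asymp N^{-1/(4j+2)}$ if*

$$B(T,j)\le G<1+\frac1{2B(T,j)}\binom T{2j+1}.$$

The two ends of the range in (c) have orders $T^j$ and $T^{j+1}$. Hence, for each non-integer $\beta>0$ and every sufficiently large $T$,

$$R_N(T,\lfloor T^\beta\rfloor)\asymp N^{-1/(4\lfloor\beta\rfloor+2)}.$$

Sufficiency in (a) is essentially known from Higgins (2021). Necessity shows that discreteness of the heterogeneity cannot extend the range of uniform root-$N$ estimation.

The slow rates describe worst cases. The next condition restores the parametric rate pointwise.

**Assumption 3** *(a) The units are i.i.d. with a law that does not depend on $N$, and $\theta^0$ is interior to $\Theta$.*

*(b) For some $t$, the vectors $((\alpha_g^0)^S)_{S\subseteq[T]\setminus\{t\}}$, $g=1,\dots,G^0$, are linearly independent.*

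If $T>2\log_2G^0$, then $G^0\le2^{T-1}$, and (b) excludes only a Lebesgue-null set of group effects.

Let $P_0$ project onto the orthogonal complement of the range of $M(\theta^0)$, and let $\Pi_0$ project onto its kernel. Put $J_l=P_0\,\partial_{\theta_l}M(\theta^0)\,\Pi_0$ and $\Sigma=(\langle J_l,J_{l'}\rangle)_{l,l'\le p}$. Let $\Omega$ be the variance of $\chi_i=(m(y_i-X_i\theta^0)'J_lh(X_i))_{l\le p}$.

**Corollary 3.3 (Asymptotic Distribution)** *Let Assumptions 1–3 hold with $T>2\log_2G^0$, and let $c_N\to0$ and $Nc_N^2\to\infty$. Then $\Sigma$ is nonsingular, $\widehat G\xrightarrow{p}\operatorname{rank}M(\theta^0)$, and*

$$\sqrt N(\widehat\theta-\theta^0)\xrightarrow{d}\mathcal N(0,\Sigma^{-1}\Omega\Sigma^{-1}).$$

*The rank equals $G^0$ if the random variables $\Pr(g_i^0=g\mid X_i)$, $g=1,\dots,G^0$, are linearly independent.*

## 4 Testing the Grouping Assumption

For $\eta\in(0,1)$, let $\bar V=e^T(1+2\bar a^2)^T\bar v$ and

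$$\mathcal C_G=\left\{\theta\in\Theta:N\widehat Q_G(\theta)^2\le\bar V/\eta\right\}.$$

**Corollary 4.1** *(a) For every $N$ and every process in $\mathcal P_G$, $\Pr(\theta^0\in\mathcal C_G)\ge1-\eta$. Thus rejecting $\mathcal P_G$ when $\mathcal C_G$ is empty is a test of level $\eta$.*

*(b) If Assumption 2 holds and $k$ is admissible, the diameter of $\mathcal C_G$ is $O_p(N^{-1/(2k)})$ uniformly over $\mathcal P_G$.*

*(c) Consider any i.i.d. law with $\|x_{it}\|\le1$ and $\mathbb E\|m(y_i)\|^2<\infty$. Suppose that there is no $\theta\in\Theta$ for which $\mathbb E[m(y_i-X_i\theta)\mid X_i]$ lies almost surely in a subspace of dimension at most $G$. Then the test rejects with probability tending to one.*

For example, suppose that the true heterogeneity is a bounded individual effect $\lambda(X_i)$ with infinite support, that the other assumptions hold, and that $T\ge6$. The conditional mean in (c) spans $T+1$ dimensions at $\theta^0$. It spans more at every other $\theta$, by the first extension in Section 2.3 and $(T+1)^2<2^T$. Every $G\le T$ is therefore rejected. The test does not detect continuous heterogeneity that is independent of the regressors.

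## 5 Conclusion

The slope of a grouped fixed effects model can be learned from logarithmically many periods, with no separation between groups and no classification of units. Uniform root-$N$ estimation requires linearly many periods.

Some questions remain open. Identification is undecided for odd $T$ and $2^{T/2}<G<2^{(T+1)/2}$. Outside cases (a)–(c), the two bounds of Theorem 3.2 need not match. Unlike large-$T$ methods, ours requires strict exogeneity, which excludes lagged outcomes. Finally, the results are theoretical: the constants come from compactness arguments, the threshold in $\mathcal C_G$ is conservative, and we have not studied finite-sample performance.

## References

Ahn, S. C., Lee, Y. H. and Schmidt, P. (2013), 'Panel data models with multiple time-varying individual effects', *Journal of Econometrics* **174**, 1–14.

Ahn, S. C. and Schmidt, P. (1995), 'Efficient estimation of models for dynamic panel data', *Journal of Econometrics* **68**, 5–27.

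Allman, E. S., Matias, C. and Rhodes, J. A. (2009), 'Identifiability of parameters in latent structure models with many observed variables', *The Annals of Statistics* **37**, 3099–3132.

Baker, G. A. and Graves-Morris, P. (1996), *Padé Approximants*, 2nd edn, Cambridge University Press.

Bierens, H. J. (1982), 'Consistent model specification tests', *Journal of Econometrics* **20**, 105–134.

Bonhomme, S. and Manresa, E. (2015), 'Grouped patterns of heterogeneity in panel data', *Econometrica* **83**, 1147–1184.

Chen, S. and Moitra, A. (2019), 'Beyond the low-degree algorithm: Mixtures of subcubes and their applications', *Proceedings of STOC*, arXiv:1803.06521.

Chetverikov, D. and Manresa, E. (2022), 'Spectral and post-spectral estimators for grouped panel data models', arXiv:2212.13324.

Donoho, D. L. and Stark, P. B. (1989), 'Uncertainty principles and signal recovery', *SIAM Journal on Applied Mathematics* **49**, 906–931.

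Gordon, S. L., Jahn, E., Mazaheri, B., Rabani, Y. and Schulman, L. J. (2023), 'Identification of mixtures of discrete product distributions in near-optimal sample and time complexity', arXiv:2309.13993.

Heinrich, P. and Kahn, J. (2018), 'Strong identifiability and optimal minimax rates for finite mixture estimation', *The Annals of Statistics* **46**, 2844–2870.

Higgins, A. (2021), 'Fixed $T$ estimation of linear panel data models with interactive fixed effects', arXiv:2110.05579.

Kasahara, H. and Shimotsu, K. (2009), 'Nonparametric identification of finite mixture models of dynamic discrete choices', *Econometrica* **77**, 135–175.

Kasahara, H. and Shimotsu, K. (2014), 'Non-parametric identification and estimation of the number of components in multivariate mixtures', *Journal of the Royal Statistical Society B* **76**, 97–111.

Mugnier, M. (2022), 'Make the difference! Computationally trivial estimators for grouped fixed effects models', arXiv:2203.08879. Revised as 'A simple and computationally trivial estimator for grouped fixed effects models'.

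Nishi, M. and Okui, R. (2026), 'Inference methods for unit-specific coefficients in panel data models with latent group structure', arXiv:2606.22035.

Tahmasebi, B., Motahari, S. A. and Maddah-Ali, M. A. (2018), 'On the identifiability of finite mixtures of finite product measures', arXiv:1807.05444.

Zeilberger, D. (1990), 'A holonomic systems approach to special functions identities', *Journal of Computational and Applied Mathematics* **32**, 321–368.

## A Appendix

We identify $\mathbb R^{2^T}$ with the commutative algebra

$$\mathcal R=\mathbb R[\epsilon_1,\dots,\epsilon_T]/(\epsilon_1^2,\dots,\epsilon_T^2),$$

with orthonormal basis $(\epsilon^S)_{S\subseteq[T]}$. Writing $z\cdot\epsilon=\sum_tz_t\epsilon_t$, we have

$$m(z)=\prod_t(1+z_t\epsilon_t)=\exp(z\cdot\epsilon),\qquad m(z+\tilde z)=m(z)m(\tilde z).$$

The constant term of $f\in\mathcal R$ is denoted by $f_\emptyset$. If $f_\emptyset\neq0$, then $f$ is invertible, and its inverse is continuous in $f$.

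### A.1 An Uncertainty Principle

The *rank* of a vector-valued function is the dimension of the real span of its values.

**Lemma A.1** *Let $E_1,\dots,E_T$ be commuting nilpotent real $n\times n$ matrices. Let $u:\mathbb R^T\to\mathbb R^n$ be a polynomial map of rank $r$, and let $w(z)=\exp(\sum_tz_tE_t)u(z)$ have rank $r'$. Then the smallest subspace that contains the values of $u$ and is invariant under every $E_t$ has dimension at most $rr'$.*

*Proof.* Let $\mathbb F=\mathbb R(z)$ be the field of rational functions. On $\mathbb F^n$, let $\partial_t$ denote differentiation in $z_t$ and let $\nabla_t=\partial_t+E_t$. These $2T$ operators commute. Each obeys Leibniz's rule with respect to scalars: for instance, $\nabla_t(\varphi f)=\varphi\nabla_tf+(\partial_t\varphi)f$ for $\varphi\in\mathbb F$.

The vectors $\partial^au$, $a\in\mathbb N^T$, span at most $r$ dimensions over $\mathbb F$. Choose a basis among them greedily by increasing $|a|$. This gives a set $\Delta$ of at most $r$ multi-indices such that every $\partial^au$ is an $\mathbb F$-combination of the $\partial^{a'}u$ with $a'\in\Delta$ and $|a'|\le|a|$. Since $\nabla^bu=\exp(-\sum_tz_tE_t)\partial^bw$, the vectors $\nabla^bu$ span at most $r'$ dimensions. Choose a set $\Delta'$ for them in the same way.

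Let $V_l$ be the $\mathbb F$-span of $\{\partial^a\nabla^bu:|a|+|b|\le l\}$, with $V_{-1}=0$, and let $V=\bigcup_lV_l$. For $|a|+|b|=l$, write $\partial^au=\sum_{a'}\varphi_{a'}\partial^{a'}u$ and $\nabla^bu=\sum_{b'}\psi_{b'}\nabla^{b'}u$ as above. Any term in which a derivative falls on a scalar coefficient has lower order. Hence, modulo $V_{l-1}$,

$$\nabla^b\partial^au\equiv\sum_{a'}\varphi_{a'}\,\partial^{a'}\nabla^bu\equiv\sum_{a',b'}\varphi_{a'}\psi_{b'}\,\partial^{a'}\nabla^{b'}u.$$

By induction on $l$, the vectors indexed by $\Delta\times\Delta'$ span $V$. Thus $\dim_{\mathbb F}V\le rr'$.

The $\mathbb F$-linear map $E_t=\nabla_t-\partial_t$ sends each generator of $V$ into $V$, so $V$ is invariant under $E_t$. For each $z_0\in\mathbb R^T$, the finite Taylor expansion $u(z_0)=\sum_a(z_0-z)^a\partial^au(z)/a!$ shows that $u(z_0)\in V$. So $V$ contains the subspace in the statement. Constant vectors that are independent over $\mathbb R$ remain independent over $\mathbb F$, and the bound follows. ∎

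### A.2 Proof of Proposition 2.1

Fix $\theta\ne\theta^0$ and any $\tau>Q_G(\theta)$. Write $\theta^0-\theta=\delta b$, with $\|b\|=1$ and $0<\delta\le\operatorname{diam}\Theta$. It suffices to prove that $\delta^k\le C\tau$.

Set

$$\zeta_i=X_ib\in[-1,1]^T,\qquad u_i=m(\alpha^0_{g_i^0}),\qquad w_i=m(\delta\zeta_i)u_i,$$

and write $\bar{\mathbb E}Z=N^{-1}\sum_i\mathbb EZ_i$. The vectors $u_i$ and $w_i$ have norm at most $C$ and constant term one. The $u_i$ lie in $U=\operatorname{span}\{m(\alpha_g^0)\}$, and $\dim U\le G$. By Assumption 1(b), $M(\theta)=\bar{\mathbb E}[wh(X)']$. By the definition of $Q_G$, there is a subspace $W\subseteq\mathcal R$ with $\dim W\le G$ such that the projector $P$ onto $W^\perp$ satisfies $\|PM(\theta)\|\le\tau$.

For a polynomial $f$ on $\mathbb R^T$, let $\|f\|_\infty$ be its supremum norm on $[-1,1]^T$. All polynomials below have degree bounded in terms of $(T,G)$, so this norm is equivalent to the norm of their coefficients. We use two inequalities:

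$$|\bar{\mathbb E}\langle f(\zeta),Pw\rangle|\le C\tau\|f\|_\infty\quad\text{for }\mathcal R\text{-valued }f,\tag{A.1}$$

$$\|f\|_\infty\le C\,\bar{\mathbb E}|f(\zeta)|\quad\text{for real-valued }f.\tag{A.2}$$

For (A.1), write $f(Xb)=Fh(X)$ with $\|F\|\le C\|f\|_\infty$. The left side is then $|\langle F,PM(\theta)\rangle|$. For (A.2), the map $(f,b)\mapsto\int|f(Xb)|\,d\mu$ is continuous on the compact set $\{\|f\|_\infty=\|b\|=1\}$, and it is positive there by Assumption 2. Assumption 1(c) concludes.

#### Case 1: condition (2.1)

Membership probabilities need not be smooth in $X_i$, so we first construct a polynomial substitute for the conditional mean of $u_i$. We then pass to a limit in which Lemma A.1 applies.

**Step 1: a polynomial selection.** We show that there is a polynomial map $f:\mathbb R^T\to U$ of degree at most $2TG$ such that

$$\|f\|_\infty\le C,\qquad\|f_\emptyset\|_\infty=1,\qquad\sup_{z\in[-1,1]^T}\|P[m(\delta z)f(z)]\|\le C\tau.\tag{A.3}$$

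Define $L(z):U\to\mathcal R$ by $L(z)u=P[m(\delta z)u]$, and let $H(z)=L(z)'L(z)+\tau^2I_U$. The operator $H(z)$ is positive definite and polynomial in $z$. Let $\ell\in U\setminus\{0\}$ satisfy $\langle\ell,u\rangle=u_\emptyset$ for all $u\in U$. Put

$$f(z)=\operatorname{adj}(H(z))\ell/\nu,\qquad D(z)=\det H(z)/\nu,$$

where $\nu>0$ is chosen so that the positive polynomial $f_\emptyset$ has $\|f_\emptyset\|_\infty=1$. Then $D>0$ and $Hf=D\ell$. Taking inner products with $f$ gives, on $[-1,1]^T$,

$$\|Lf\|^2+\tau^2\|f\|^2=Df_\emptyset\le\|D\|_\infty.\tag{A.4}$$

Taking inner products with $u_i$ at $z=\zeta_i$ gives

$$D(\zeta_i)=\langle L(\zeta_i)f(\zeta_i),Pw_i\rangle+\tau^2\langle f(\zeta_i),u_i\rangle.$$

Apply $\bar{\mathbb E}$ and use (A.2), (A.1) and (A.4):

$$\|D\|_\infty\le C\tau\|Lf\|_\infty+C\tau^2\|f\|_\infty\le C\tau\|D\|_\infty^{1/2}.$$

Hence $\|D\|_\infty\le C\tau^2$, and (A.4) yields (A.3).

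**Step 2: rescaling.** Suppose that the claim $\delta^k\le C\tau$ fails for every $C$. Then there is a sequence of processes and slopes with $\tau_n/\delta_n^k\to0$. Let $U_n,W_n,P_n,f_n$ be the corresponding objects. By (A.3), along a subsequence $f_n$ converges to a polynomial map whose constant term is not identically zero. Let $O$ be the nonempty open subset of $(-1,1)^T$ on which this constant term is nonzero.

For each $z\in O$, the inverses $f_n(z)^{-1}$ exist for large $n$ and are bounded. By (A.3),

$$(I-P_n)[m(\delta_nz)f_n(z)]=[m(\delta_nz)+e_n(z)]f_n(z),\qquad e_n(z)=O(\tau_n).\tag{A.5}$$

The left side belongs to $W_n$.

Let $\mathcal R^{(k)}$ be the quotient of $\mathcal R$ by the monomials of degree greater than $k$. Its dimension is $B(T,k)$. Let $\Phi_n:\mathcal R\to\mathcal R^{(k)}$ be the algebra homomorphism with $\Phi_n(\epsilon_t)=\epsilon_t/\delta_n$. Its norm is $O(\delta_n^{-k})$, so for $z\in O$,

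$$\Phi_n[m(\delta_nz)+e_n(z)]\to\exp(z\cdot\epsilon)\quad\text{in }\mathcal R^{(k)}.\tag{A.6}$$

**Step 3: a change of basis.** The maps $\Phi_nf_n$ may diverge. We normalize them in a way that keeps multiplication by $\epsilon_t$ bounded. Write $\Phi_nf_n(z)=\sum_ac_{n,a}z^a$, where $a$ ranges over a fixed finite set, and define

$$\Gamma_n=\sum_a\sum_{S\subseteq[T]}(\epsilon^Sc_{n,a})(\epsilon^Sc_{n,a})'.$$

For $z\in O$ and large $n$, the element $\Phi_nf_n(z)$ is invertible. Its multiples fill $\mathcal R^{(k)}$ and lie in the span of the $\epsilon^Sc_{n,a}$. Therefore $\Gamma_n$ is positive definite.

Let $K_t$ be the matrix of multiplication by $\epsilon_t$ on $\mathcal R^{(k)}$. The matrix $K_t\Gamma_nK_t'$ is the part of the sum defining $\Gamma_n$ with $t\in S$, so $K_t\Gamma_nK_t'\preceq\Gamma_n$. Consequently the matrices

$$E_{n,t}=\Gamma_n^{-1/2}K_t\Gamma_n^{1/2}$$

satisfy $E_{n,t}E_{n,t}'\preceq I$. They also commute and have square zero. With $d_{n,a}=\Gamma_n^{-1/2}c_{n,a}$ and $E_n^S=\prod_{t\in S}E_{n,t}$, we have

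$$\sum_a\sum_S(E_n^Sd_{n,a})(E_n^Sd_{n,a})'=I.\tag{A.7}$$

In particular, $\|d_{n,a}\|\le1$.

**Step 4: the limit.** Along a further subsequence, $E_{n,t}\to E_t$ and $d_{n,a}\to d_a$. The $E_t$ commute and have square zero. Let $u(z)=\sum_ad_az^a$. Identity (A.7) passes to the limit, so the invariant subspace generated by the values of $u$ has dimension $B(T,k)$.

The map $u$ is the pointwise limit of the maps $\Gamma_n^{-1/2}\Phi_nf_n$, each of rank at most $G$. Linear dependence of $G+1$ vectors is preserved under limits, so $u$ has rank at most $G$.

Next, apply $\Gamma_n^{-1/2}\Phi_n$ to (A.5). The result lies in $\Gamma_n^{-1/2}\Phi_nW_n$, and by (A.6) it converges to $\exp(\sum_tz_tE_t)u(z)$ for $z\in O$. This limit therefore has rank at most $G$ on $O$. Being polynomial, it has rank at most $G$ on $\mathbb R^T$. Lemma A.1 now gives $B(T,k)\le G^2$, which contradicts (2.1).

#### Case 2: condition (2.2)

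**Step 1: centering.** Since $\delta$ is bounded, we may assume that $\tau$ is below a small constant. Inequality (A.1) with constant $f$ then gives $\|P\bar{\mathbb E}w\|\le1/2$. Thus $(I-P)\bar{\mathbb E}w$ has constant term at least $1/2$. Rescaling it gives $w^*\in W$ with $w^*_\emptyset=1$ and $\|w^*\|\le C$. Let $u^*=\bar{\mathbb E}u$.

Let $U^\circ$ and $W^\circ$ be the subspaces of $U$ and $W$ with zero constant term. Each has dimension at most $G-1$, and

$$u_i-u^*\in U^\circ,\qquad w_i-w^*-\{Pw_i-(Pw_i)_\emptyset w^*\}\in W^\circ.\tag{A.8}$$

The homogeneous elements of $\mathcal R$ of degree $k$ form a space of dimension $\binom Tk$. By (2.2), it contains a unit vector $\phi$ such that

$$\langle\phi,\epsilon^Sf\rangle=0\quad\text{for all }|S|\le j\text{ and }f\in U^\circ+W^\circ.\tag{A.9}$$

**Step 2: a binomial identity.** Put $s=\delta\zeta_i\cdot\epsilon$, $A=\alpha^0_{g_i^0}\cdot\epsilon$ and $\tilde A=A+s$. Each term in the expansion of $s^{2j+1}=(\tilde A-A)^{2j+1}$ is divisible by $A^{j+1}$ or by $\tilde A^{j+1}$. Substitute $\tilde A=A+s$ in terms of the first kind and $A=\tilde A-s$ in terms of the second. This gives constants $\beta_l,\gamma_l$, depending only on $j$, such that

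$$s^k=\sum_{l=0}^js^l\left(\beta_l\frac{A^{k-l}}{(k-l)!}+\gamma_l\frac{\tilde A^{k-l}}{(k-l)!}\right).$$

The two fractions are the components of degree $k-l$ of $u_i=\exp A$ and $w_i=\exp\tilde A$. Let $\beta(z)=\sum_{l\le j}\beta_l(\delta z\cdot\epsilon)^l$, and define $\gamma(z)$ likewise. Since $\phi$ is homogeneous of degree $k$,

$$\langle\phi,s^k\rangle=\langle\phi,\beta(\zeta_i)u_i+\gamma(\zeta_i)w_i\rangle.\tag{A.10}$$

**Step 3: conclusion.** Define

$$\psi(z)=\langle\phi,(\delta z\cdot\epsilon)^k-\beta(z)u^*-\gamma(z)w^*\rangle.$$

This polynomial is multilinear, and its part of degree $k$ is $k!\,\delta^k\sum_{|S|=k}\phi_Sz^S$. Hence $\delta^k\le C\|\psi\|_\infty$. By (A.8)–(A.10),

$$\psi(\zeta_i)=\langle\phi,\gamma(\zeta_i)\{Pw_i-(Pw_i)_\emptyset w^*\}\rangle=\langle f(\zeta_i),Pw_i\rangle$$

for a polynomial map $f$ with $\|f\|_\infty\le C$. Applying (A.2) to $\psi$ and (A.1) to $\psi f$ gives

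$$\|\psi\|_\infty^2\le C\,\bar{\mathbb E}\psi(\zeta)^2=C\,\bar{\mathbb E}\langle\psi(\zeta)f(\zeta),Pw\rangle\le C\tau\|\psi\|_\infty.$$

Thus $\delta^k\le C\tau$. In this case, (A.2) was used only for a multilinear polynomial. ∎

### A.3 Proof of Theorem 2.2

If $T>2\log_2G$, then $k=T$ satisfies (2.1). By Proposition 2.1, $\theta^0$ is the unique zero of $Q_G$, which depends only on the law of the data. This proves (a). For (b), we construct pairs of processes that will also be used for Theorem 3.2.

**Step 1: membership probabilities.** Let $q(s)=\sum_{l=0}^jq_ls^l/l!$, with $1=q_0\ge q_1\ge\dots\ge q_j\ge0$, and set $q_l=0$ for $l>j$. For $I\subseteq[T]$ and $\xi\in[0,1/T]^T$, define

$$\pi_{I}(S\mid\xi)=\sum_{R:\,S\subseteq R\subseteq I}(-1)^{|R\setminus S|}q_{|R|}\xi^R,\qquad S\subseteq I.$$

This equals $\xi^S\sum_l(-1)^lq_{|S|+l}\sigma_l$, where $\sigma_l$ is the $l$th elementary symmetric polynomial in $(\xi_t)_{t\in I\setminus S}$. Since $\sigma_{l+1}\le\sigma_1\sigma_l\le\sigma_l$, the sum alternates with nonincreasing terms, and so it is nonnegative. Möbius inversion gives $\sum_{S\supseteq R}\pi_I(S\mid\xi)=q_{|R|}\xi^R$ for $R\subseteq I$.

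Hence $\pi_I(\cdot\mid\xi)$ is a probability distribution on the $B(|I|,j)$ subsets of $I$ with at most $j$ elements. With $s_I=\sum_{t\in I}\xi_t\epsilon_t$, it satisfies

$$\sum_S\pi_I(S\mid\xi)\,m(\lambda1_S)=q(\lambda s_I)\quad\text{for all }\lambda\in\mathbb R.\tag{A.11}$$

**Step 2: two processes.** Fix an interior point $\theta^*$ of $\Theta$, a unit vector $b$, sets $I_0,I_1\subseteq[T]$ and a small $\rho\in(0,1/2]$. Units are i.i.d., with $X\sim\mu$ and $\xi=(Xb+1_{[T]})/(2T)$. Let $y=X\theta^*+\tilde y$. Given $X$ and a group label $S$, the coordinates of $\tilde y\in\{-1,1\}^T$ are independent, with the following means.

- In process 0, $S\sim\pi_{I_0}(\cdot\mid\xi)$ and $\mathbb E[\tilde y\mid X,S]=\rho1_S$.
- In process 1, $S\sim\pi_{I_1}(\cdot\mid\xi)$ and $\mathbb E[\tilde y\mid X,S]=\rho(\xi-1_S)$.

The slopes are $\theta^*$ and $\theta^*+\rho b/(2T)$. The group effects are $\rho1_S$ and $\rho1_{[T]}/(2T)-\rho1_S$, and $|v_{it}|\le2$. Both processes therefore belong to $\mathcal P_G$ if $G\ge\max\{B(|I_0|,j),B(|I_1|,j)\}$. By (A.11), their values of $\mathbb E[m(\tilde y)\mid X]$ are

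$$q(\rho s_{I_0})\qquad\text{and}\qquad\exp(\rho s_{[T]})\,q(-\rho s_{I_1}).\tag{A.12}$$

These moments determine the conditional law of $\tilde y$, because

$$\Pr(\tilde y=\omega\mid X)=2^{-T}\sum_{R\subseteq[T]}\omega^R\,\mathbb E[\tilde y^R\mid X],\qquad\omega\in\{-1,1\}^T.\tag{A.13}$$

**Step 3: an exact match.** Take $I_0=\{1,\dots,\lceil T/2\rceil\}$, $I_1=[T]\setminus I_0$, $j=\lceil T/2\rceil$ and $q_0=\dots=q_j=1$. Since $s_{I_0}^{j+1}=s_{I_1}^{j+1}=0$, both expressions in (A.12) equal $\exp(\rho s_{I_0})$. The two processes then have the same observable law and different slopes. Each has at most $2^{\lceil T/2\rceil}$ groups, and this number is at most $G$ when $T\le2\lfloor\log_2G\rfloor$. ∎

### A.4 Proof of Proposition 3.1

Let $\mathcal E_N=\sup_{\theta\in\Theta}\|\widehat M(\theta)-M(\theta)\|$. The matrix

$$m(y_i-X_i\theta)h(X_i)'=\left[m(X_i(\theta^0-\theta))\,m(\alpha^0_{g_i^0})\,m(v_i)\right]h(X_i)'$$

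is a polynomial in $\theta^0-\theta$ of degree at most $T$. Since $\|h(X_i)\|^2\le e^T$ and $\mathbb E\|m(v_i)\|^2\le\bar v$, each coefficient has second moment at most $C$. Independence across units gives $\mathbb E\mathcal E_N^2\le C/N$. Distance to a set is 1-Lipschitz, so $|\widehat Q_r-Q_r|\le\mathcal E_N$ for every $r$.

It follows that $\widehat Q_G(\widehat\theta_G)\le\mathcal E_N$ and $Q_G(\widehat\theta_G)\le2\mathcal E_N$. Proposition 2.1 and Jensen's inequality give the first bound. On the event $\mathcal E_N\le c_N$, we have $\widehat G\le G$ and

$$Q_G(\widehat\theta)\le Q_{\widehat G}(\widehat\theta)\le2c_N.$$

Proposition 2.1 and Markov's inequality give the second bound.

Finally, $Q_G$ is $C$-Lipschitz, so an $N^{-1/2}$-net contains a point where $Q_G\le CN^{-1/2}$. The same argument then applies with $\mathcal E_N+CN^{-1/2}$ in place of $\mathcal E_N$. ∎

### A.5 Proof of Theorem 3.2

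The upper bound is in Proposition 3.1. For the lower bounds, we use the processes of Section A.3.

**Step 1: from moments to risk.** Suppose that the two expressions in (A.12) agree in all degrees less than $\kappa$. Under both processes, $|\mathbb E[\tilde y^R\mid X]|\le\rho^{|R|}$. The probabilities (A.13) therefore differ by at most $2\rho^\kappa$. Each is at least $((1-\rho)/2)^T\ge4^{-T}$, so the chi-square divergence for one unit is at most $C\rho^{2\kappa}$.

Take $\rho=cN^{-1/(2\kappa)}$ with $c$ small. The laws of the two samples are then within total variation distance $1/2$, while the slopes differ by $\rho/(2T)$. Le Cam's two-point bound gives $R_N(T,G)\gtrsim N^{-1/(2\kappa)}$.

**Step 2: Padé approximants.** Take $I_0=I_1=[T]$ and

$$q_l=\frac{j!\,(2j-l)!}{(2j)!\,(j-l)!},\qquad l=0,\dots,j.$$

Then $q_0=1$ and $q_{l+1}/q_l=(j-l)/(2j-l)\le1$ for $l<j$. The ratio $q(s)/q(-s)$ is the diagonal Padé approximant of the exponential function, so that $q(s)-e^sq(-s)=O(s^{2j+1})$ (Baker and Graves-Morris, 1996). Step 1 applies with $\kappa=2j+1$, which gives the first line of (3.1).

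**Step 3: split periods.** Take $I_0=\{1,\dots,\lceil T/2\rceil\}$, $I_1=[T]\setminus I_0$ and $q_0=\dots=q_j=1$. Both expressions in (A.12) agree with $\exp(\rho s_{I_0})$ through degree $j$. Step 1 applies with $\kappa=j+1$, which gives the second line of (3.1).

**Step 4: matching the bounds.** If $T\ge2G-1$, then $k=1$ satisfies (2.2), and (3.1) with $j=0$ matches the upper bound. If $T\le2G-2$, then $G\ge B(\lceil T/2\rceil,1)$, so $R_N(T,G)\gtrsim N^{-1/4}$. This proves (a). It also proves (b), where $k=2$ satisfies (2.1). In (c), $k=2j+1$ satisfies (2.2) and the first line of (3.1) applies. ∎

### A.6 Proof of Corollary 3.3

Write $M_0=M(\theta^0)$, $r=\operatorname{rank}M_0$ and $u(X)=\mathbb E[m(\alpha^0_{g_i^0})\mid X_i=X]$. Because $X_i$ is bounded, polynomials are dense in $L^2$ of its law. Thus, for square-integrable $f$,

$$\mathbb E[f(X)h(X)']=0\iff f(X)=0\text{ almost surely}.\tag{A.14}$$

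In particular, the range $U_0$ of $M_0$ is the smallest subspace that contains $u(X)$ almost surely. The vectors $m(\alpha_g^0)$ are linearly independent by Assumption 3(b), and the last claim of the corollary follows.

**Step 1: selection of the rank.** Let $G<r$. Then $Q_G(\theta^0)>0$, and Proposition 2.1 gives $Q_G(\theta)\ge Q_{G^0}(\theta)>0$ for $\theta\ne\theta^0$. By compactness, $\min_\Theta Q_G>0$. Also $\widehat Q_r(\theta^0)\le\mathcal E_N=o_p(c_N)$. Since $c_N\to0$, we obtain $\Pr(\widehat G=r)\to1$. Proposition 3.1 gives $\widehat\theta\xrightarrow{p}\theta^0$.

**Step 2: $\Sigma$ is nonsingular.** Suppose that $\sum_lb_lJ_l=0$ with $b\ne0$. The derivative of $M$ at $\theta^0$ in direction $b$ is

$$\dot M=-\mathbb E[((Xb)\cdot\epsilon)\,u(X)h(X)'].$$

Since $P_0\dot M$ vanishes on the kernel of $M_0$, we have $P_0\dot M=\Lambda M_0$ for some matrix $\Lambda$. Define $L(z):U_0\to\mathcal R$ by $L(z)f=P_0[(z\cdot\epsilon)f]+\Lambda f$. By (A.14), $L(Xb)u(X)=0$ almost surely, and $u(X)\ne0$ because its constant term is one. Assumptions 1(c) and 2 imply that the polynomial $\det(L(z)'L(z))$ vanishes identically.

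Let $t$ be as in Assumption 3(b). The coefficient of $z_t^{2r}$ in this determinant is the Gram determinant of $f\mapsto P_0[\epsilon_tf]$ on $U_0$. Hence there is $f\in U_0\setminus\{0\}$ with $\epsilon_tf\in U_0$.

Assumption 3(b) implies that setting $\epsilon_t=0$ is an injective operation on $U_0$. It annihilates $\epsilon_tf$, so $\epsilon_tf=0$. But then $f$ is divisible by $\epsilon_t$, so the operation also annihilates $f$. This gives $f=0$, a contradiction.

**Step 3: expansion of the criterion.** For small $Z$, the distance from $M_0+Z$ to the matrices of rank at most $r$ is

$$\|P_0Z\Pi_0\|+O(\|Z\|^2).\tag{A.15}$$

To see this, use block form with $M_0=\operatorname{diag}(A,0)$ and $A$ invertible, so that $Z_{22}=P_0Z\Pi_0$. A small perturbation $M_0+\tilde Z$ has rank $r$ exactly when $\tilde Z_{22}=\tilde Z_{21}(A+\tilde Z_{11})^{-1}\tilde Z_{12}$. Changing only the block $Z_{22}$ gives the upper bound in (A.15). Conversely, a closest matrix $M_0+\tilde Z$ has $\|\tilde Z\|\le2\|Z\|$. Hence $\tilde Z_{22}=O(\|Z\|^2)$, which gives the lower bound.

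Let $Z_N=\sqrt NP_0\widehat M(\theta^0)\Pi_0=O_p(1)$. By Section A.4, the coefficients of the polynomial $\widehat M-M$ are $O_p(N^{-1/2})$. So (A.15) gives, uniformly near $\theta^0$,

$$\widehat Q_r(\theta)=\Big\|N^{-1/2}Z_N+\sum_l(\theta_l-\theta_l^0)J_l\Big\|+O_p\left(N^{-1}+\|\theta-\theta^0\|^2\right).$$

Consistency, Step 2 and the inequality $\widehat Q_r(\widehat\theta_r)\le\widehat Q_r(\theta^0)$ now give $\widehat\theta-\theta^0=O_p(N^{-1/2})$.

Uniformly over bounded $s$, the quantity $N\widehat Q_r(\theta^0+s/\sqrt N)^2$ equals $\|Z_N+\sum_ls_lJ_l\|^2+o_p(1)$. This quadratic has Hessian $2\Sigma$ and minimizer $-\Sigma^{-1}N^{-1/2}\sum_i\chi_i$. Therefore

$$\sqrt N(\widehat\theta-\theta^0)=-\Sigma^{-1}N^{-1/2}\sum_i\chi_i+o_p(1).$$

The $\chi_i$ are i.i.d. with mean zero and variance $\Omega$, and the central limit theorem concludes. ∎

### A.7 Proof of Corollary 4.1

Since $1+(\alpha+v)^2\le(1+2\bar a^2)(1+v^2)$ for $|\alpha|\le\bar a$, independence gives

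$$\mathbb E\widehat Q_G(\theta^0)^2\le\mathbb E\|\widehat M(\theta^0)-M(\theta^0)\|^2\le\bar V/N.$$

Markov's inequality proves (a). Every $\theta\in\mathcal C_G$ satisfies $Q_G(\theta)\le(\bar V/(\eta N))^{1/2}+\mathcal E_N$, so (b) follows from Proposition 2.1.

In (c), equivalence (A.14) shows that $Q_G(\theta)>0$ for all $\theta\in\Theta$. Hence $\min_\Theta Q_G>0$ by compactness. The argument of Section A.4, applied to $m(y_i-X_i\theta)=m(-X_i\theta)m(y_i)$, gives $\mathcal E_N=o_p(1)$. Therefore $\mathcal C_G$ is empty with probability tending to one. ∎
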